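# Local interpolants of every order can destabilize continuous data assimilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the resolution condition in the mesh-free nudging theory of Biswas, Brown and Martinez can be relaxed for the periodic two-dimensional Navier–Stokes equations. Our interpolants are the cellwise $L^2$-projections onto polynomials of degree $n$ in each variable on a uniform square grid of side $h$, possibly slightly mollified. For every $n$ we exhibit a steady shear flow with two harmonics, whose shape depends only on $n$, with the following property. On all sufficiently fine grids, nudging fails to recover it, for generic initial data and for every nudging parameter, once $Gh^2$ exceeds a constant. Here $G$ is the Grashof number, and the threshold is sharp up to the constant. For nudging parameters $\mu\ge\nu G$, the number of unstable modes is at least proportional to the number of cells. On a suitably tilted fine grid, with $Gh^2$ and $\mu/(\nu G)$ large and fixed, the same mechanism destroys synchronization for a flow that attracts every solution when no data are used.

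***Keywords:*** *continuous data assimilation, nudging, 2D Navier–Stokes equations, higher-order interpolants, volume elements, aliasing, Orr mechanism*

## 1. Introduction

The algorithm of Azouani, Olson and Titi [1] seeks to recover a solution of the Navier–Stokes equations

$$\partial_tu+(u\cdot\nabla)u+\nabla p=\nu\Delta u+f,\qquad \nabla\cdot u=0, \tag{1.1}$$

from an interpolant $I_hu$ of observations made at spacing $h$. One solves

$$\partial_tv+(v\cdot\nabla)v+\nabla \tilde p=\nu\Delta v+f-\mu I_h(v-u),\qquad \nabla\cdot v=0, \tag{1.2}$$

from arbitrary initial data. Biswas, Brown and Martinez [4] extended this theory to interpolants of any order, assembled from local operators by a partition of unity. For optimally interpolating operators on the torus, they prove that $v-u\to0$ in higher Sobolev norms when

$$\nu G(1+\log(1+G))\lesssim\mu\lesssim\nu h^{-2}; \tag{1.3}$$

see [4, Theorem 4.6 and Lemma 5.2]. Thus about $G\log G$ cells suffice, whatever the order.

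There are good reasons to expect that fewer would do. In computations, nudging succeeds with much coarser data than (1.3) permits [9]. Jolly and Pakzad [10] found numerically that quadratic interpolation can succeed where linear interpolation fails, and they note that their estimates do not detect this advantage. The upper bound on $\mu$ can be dropped for symmetric feedback [6, 8]. One might try to defeat a grid by hiding an unstable vortex inside a cell, but that requires a force depending on $h$. For a smooth flow of fixed shape, which the grid resolves with relative error $O(h^{n+1})$, it is natural to hope that high order and a large $\mu$ would lower the power of $G$.

We show that this hope is false at every order, including the classical volume elements. The reason is that the interpolant creates an instability of its own. This happens even though the data are exact and the feedback term only removes energy from the error. To our knowledge, no earlier published lower bound of order $G$ on the number of cells applies to a force of fixed shape.

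The mechanism is as follows. A shear moves the wave vector $k$ of a disturbance along a line and conserves its vorticity. The velocity therefore grows while $|k|$ decreases, as Orr observed [13]. A square grid responds mainly to wave vectors near its two axes. If the shear is slightly oblique, the line crosses one axis far from the origin and the other much closer to it. At the second crossing, the feedback returns part of the amplified wave to the first, and the cycle repeats. The idea of recycling transient growth is familiar from transition theory [15], and recycling by aliasing is a recognized hazard in shearing-box computations [14]. Here we prove that the observation operator closes such a loop, uniformly as $\mu\to\infty$ and $\nu\to0$.

Section 2 contains two general lemmas, and Section 3 introduces the interpolants. The results are stated in Section 4 and proved in Section 5. The proofs rest on an unstable mode of a constrained Couette flow, constructed in Appendix A. Appendix B supplies the long-wave instability needed for small $\mu$.

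## 2. Mathematical Preliminaries

Let $\mathbb T^2=\mathbb R^2/2\pi\mathbb Z^2$, and let $H$ be the space of mean-free solenoidal $L^2$ fields, with norm $\|\cdot\|$. We write $P_\sigma$ for the orthogonal projection onto $H$ and $P_K$ for the Fourier projection onto $|k|\le K$. The Grashof number is $G=\|P_\sigma f\|/\nu^2$. We set $k^\perp=(k_2,-k_1)$. Univariate polynomials of degree at most $n$ form the space $\mathcal P_n$, and $\mathcal Q_n=\mathcal P_n\otimes\mathcal P_n$. Spaces are complexified in spectral arguments, and eigenvalues are counted with multiplicity.

Throughout, $u$ is a smooth steady solution of (1.1) and $I_h$ is bounded on $L^2$, so (1.2) is globally well posed in $H$. The equation for $w=v-u$ has linear part

$$\mathcal Lw=\nu\Delta w-P_\sigma(u\cdot\nabla w+w\cdot\nabla u)-\mu P_\sigma I_hw,$$

which has compact resolvent. We say that **nudging fails generically** if the set of $v(0)\in H$ for which $\|v(t)-u\|\to0$ is meagre.

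**Lemma 2.1.** *If $\mathcal L$ has an eigenvalue with positive real part, then nudging fails generically.*

*Proof.* The time-one map $\Phi$ of the equation for $w$ is $C^1$ on $H$, and $\Phi'(0)=e^{\mathcal L}$ is compact. Split $H=H_+\oplus H_-$ spectrally, with $H_+\neq\{0\}$ the unstable subspace. In an equivalent norm, $e^{\mathcal L}$ expands $H_+$ by at least $a_+$ and $H_-$ by at most $a_-$, where $1<a_-<a_+$.

Let $\Sigma$ be the closed set of points whose forward orbits stay in a small closed ball about $0$. The difference of two points of $\Sigma$ lies in the cone $\{|w_+|\le|w_-|\}$, since otherwise it would remain outside the cone and grow geometrically.

Suppose $\Phi^{-j}(\Sigma)$ had an interior point, which we may take smooth. The range of $(\Phi^j)'$ at that point would lie in the cone. But this range is dense, by backward uniqueness for the adjoint linearized equation [2]. Hence $\bigcup_j\Phi^{-j}(\Sigma)$ is meagre, and it contains every point whose orbit tends to $0$. ∎

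The next lemma turns the absence of spectrum into a uniform resolvent bound. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**Lemma 2.2.** *Let $\mathcal A$ generate a contraction semigroup on a Hilbert space, and let $\mathcal K=\mathcal K_1+\mathcal K_2$ with both terms bounded. Let $\Omega$ be an open rectangle in the right half-plane containing a point $z_0$ with $\operatorname{Re}z_0\ge2\|\mathcal K\|$. Suppose that, for all $z\in\Omega$, the operator $z-\mathcal A-\mathcal K$ is onto and*

$$\|\mathcal K_1(z-\mathcal A)^{-1}\|_{HS}\le C_0,\qquad \|\mathcal K_2(z-\mathcal A)^{-1}\|\le\tfrac12 .$$

*Then $z-\mathcal A-\mathcal K$ is invertible for $z\in\Omega$, and its inverse is bounded by a constant depending only on $z,z_0,\Omega,C_0$.*

*Proof.* With $R=(z-\mathcal A)^{-1}$ and $T=\mathcal K_1R(1-\mathcal K_2R)^{-1}$, we have

$$z-\mathcal A-\mathcal K=(1-T)(1-\mathcal K_2R)(z-\mathcal A),\qquad\|T\|_{HS}\le2C_0 .$$

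So $1-T$ is onto, and hence invertible. Let $t_j$ be the eigenvalues of $T$. The regularized determinant $d(z)=\prod_j(1-t_j)e^{t_j}$ is holomorphic and has no zeros in $\Omega$. Carleman's inequalities [7, Section XI.6] state that

$$|d|\le e^{\|T\|_{HS}^2/2},\qquad |d|\,\|(1-T)^{-1}\|\le e^{(1+\|T\|_{HS}^2)/2}.$$

At $z_0$ we have $\|(1-T)^{-1}\|\le3$, so $|1-t_j|\ge1/3$. Therefore $\log|d(z_0)|\ge-C\sum|t_j|^2\ge-CC_0^2$. Harnack's inequality for the nonnegative harmonic function $2C_0^2-\log|d|$ now bounds $|d(z)|$ from below. The second inequality finishes the proof. ∎

## 3. Piecewise Polynomial Interpolants and Aliasing

Fix $n\ge0$ and put $r=n+1$. Given a uniform grid of squares of side $h$ on $\mathbb T^2$, let $\Pi_h$ be the $L^2$-projection onto functions that belong to $\mathcal Q_n$ on each cell, in coordinates parallel to the grid. It acts on vector fields componentwise. The **standard grid** has vertices $h\mathbb Z^2$, with $h=2\pi/N$ and $N\in\mathbb N$.

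Fix a real, even, smooth $\rho$ supported in the unit disc, with integral one and vanishing moments of orders $1,\dots,n$. Put $\rho_t=t^{-2}\rho(\cdot/t)$. For $0\le\eta\le1$, define

$$I_h\phi=\rho_{\eta h}*\Pi_h(\rho_{\eta h}*\phi), \tag{3.1}$$

with $I_h=\Pi_h$ when $\eta=0$. These operators are self-adjoint, nonnegative and uniformly bounded. The case $n=\eta=0$ is the volume-element interpolant.

For $\eta>0$, the operator (3.1) has the mesh-free form of [4], and interpolates optimally with order $n$ at level $n+1$. To see this, take a square $Q$ of side $20h$. Let $p$ be the $L^2(Q)$-projection of $\phi$ onto polynomials of total degree $n$, and put $I^Q\phi=p+I_h(1_Q(\phi-p))$. The Bramble–Hilbert lemma gives

$$\|\phi-I^Q\phi\|_{\dot H^\ell(Q)}\le C_\eta h^{j-\ell}\|\phi\|_{\dot H^j(Q)},\qquad0\le\ell<j\le n+1 .$$

Moreover, $I^Q\phi=I_h\phi$ at distance at least $4h$ from $\partial Q$. Thus $I_h=\sum_Q\psi_QI^Q$ for any partition of unity supported in these inner squares.

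### 3.1. Fibers

In the **cell variables** $X=Nx$, the cells have side $2\pi$ and the wave vectors lie in $N^{-1}\mathbb Z^2$. We drop the subscript $h$ in these variables. Mollification becomes a real, uniformly bounded Fourier multiplier $\varrho_\eta(k)$, which tends to $1$ in $C^\infty_{loc}$ as $\eta\to0$.

The projection $\Pi$ couples $k$ only to its aliases $k+\mathbb Z^2$. For $\theta\in\mathbb R^2$ we call $\theta+\mathbb Z^2$ a **fiber**, and we call it **regular** if $\theta_1,\theta_2\notin\mathbb Z$. Identify $\ell^2(\theta+\mathbb Z^2)$ with $L^2$ of a cell through $Z\mapsto\sum Z(k)e^{ik\cdot X}$. The projection onto $\mathcal Q_n$ becomes a projection $\Pi(\theta)$ of rank $r^2$, norm-continuous in $\theta$. On a regular fiber, integration by parts and a dimension count give

$$\operatorname{ran}\Pi(\theta)=\{R(k)/(k_1k_2)^r:\ R\in\mathcal Q_n\}. \tag{3.2}$$

The unit vectors of these ranges, for $\theta\in[0,1]^2$, form a compact set. Hence

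$$\|Z\|_{\ell^2}\le C_n\|Z/(1+|k|)\|_{\ell^2}\qquad\text{for }Z\in\operatorname{ran}\Pi(\theta). \tag{3.3}$$

We also need a version of this inverse inequality after the Leray projection.

**Lemma 3.1.** *There are $K_0,\eta_1,C>0$, independent of $N$, such that in cell variables $\|F\|\le C\|P_{K_0}F\|$ for all $F\in\operatorname{ran}P_\sigma I$ and $\eta\le\eta_1$.*

*Proof.* Write $F=\varrho_\eta F_0$, where $F_0=P_\sigma\phi$ and $\phi$ is piecewise in $\mathcal Q_n$. Let $\zeta=\operatorname{curl}\phi$, and let $\{\psi_i\}$ be a smooth partition of unity made of grid translates of one function. For $j=1,3$ we have $\|\zeta\|_{H^{-j}}^2\asymp\sum_i\|\psi_i\zeta\|_{H^{-j}}^2$, with inhomogeneous norms and uniformly in $N$.

Up to translation, all the $\psi_i\zeta$ lie in one finite-dimensional subspace of $H^{-1}$. So $\|\zeta\|_{H^{-1}}\le C\|\zeta\|_{H^{-3}}\le C\|F_0\|_{H^{-2}}$, and

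$$\|F_0\|\le\|P_1F_0\|+2\|\zeta\|_{H^{-1}}\le C\|F_0\|_{H^{-2}}\le C\|P_{K_0}F_0\|+CK_0^{-2}\|F_0\|.$$

Take $K_0$ large, and then $\eta_1$ so small that $\varrho_\eta\ge1/2$ on $|k|\le K_0$. ∎

## 4. Statements of Main Results

For an integer $q\geq1$, put $b=(1,q)$. For $S>0$, the shear flow

$$u=S\sin^3(b\cdot x)\,b^\perp \tag{4.1}$$

is a steady solution of (1.1) with $f=-\nu\Delta u$. Its Grashof number is a constant multiple of $S/\nu$. From now on, constants may depend on $n$, $q$ and $\rho$, but not on $\nu$, $S$, $\mu$, $h$ or $\eta$.

**Theorem 4.1.** *For every $n\ge0$ there is $q_0(n)$ such that, for each $q\ge q_0(n)$, there are $C_*,h_0,\eta_0,c>0$ with the following property. Let $u$ be given by (4.1), and let $I_h$ be given by (3.1) on the standard grid. Suppose that*

$$h\le h_0,\qquad0\le\eta\le\eta_0,\qquad Gh^2\ge C_* .$$

*Then nudging fails generically for every $\mu\ge0$. If $\mu\ge\nu G$, then $\mathcal L$ has at least $ch^{-2}$ eigenvalues with real part at least $c\nu G$.*

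The second theorem isolates the role of the observations. Consider

$$u=S|b|^2(\sin x_2,0),\qquad f=-\nu\Delta u. \tag{4.2}$$

Marchioro [11] proved that every solution of (1.1) with this force converges to $u$, for all $G$. So synchronization always occurs when $\mu=0$. For $M\in\mathbb N$, the **tilted grid** is the square grid generated by

$$\frac{2\pi}{M|b|^2}(q,1)\qquad\text{and}\qquad\frac{2\pi}{M|b|^2}(-1,q).$$

It tiles $\mathbb T^2$ and has side $h=2\pi/(M|b|)$.

**Theorem 4.2.** *Let $n\ge0$ and $q\ge q_0(n)$. There is $C_*>0$ such that, for every $C^*\ge C_*$, there are $h_0,\eta_0,c>0$ with the following property. Let $u$ be given by (4.2), and let $I_h$ be given by (3.1) on the tilted grid. Suppose that $h\le h_0$, that $0\le\eta\le\eta_0$, and that $Gh^2$ and $\mu/(\nu G)$ both lie in $[C_*,C^*]$. Then $\mathcal L$ has at least $cG$ eigenvalues with real part at least $c\nu G$, and nudging fails generically.*

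Two standard energy estimates put these theorems in context.

**Proposition 4.3.** *Let $u$ and the grid be as in either theorem. There are $c,C>0$ such that $v\to u$ exponentially in $H$, for all initial data, in each of the following cases.*

1. *The interpolant is (3.1), $Gh^2\le c$, and $\mu\ge C\nu G$.*
2. *The interpolant is $P_K\Pi_h$, $G\ge C$, and $h^{-2}\ge CG^{\frac23+\frac1{3n+6}}$. Here $K$ and $\mu$ are suitable constant multiples of $G^{1/3}$ and $\nu G$.*

**Remark 4.4.** The flow (4.1) lies on the global attractor, and the shape factors of its force do not depend on $G$. Even for such flows, Theorem 4.1 shows that the resolution required by (1.3) can be improved by at most the logarithm, at any order. By case 1 of the proposition, the threshold $h\asymp G^{-1/2}$ is exact for this flow. By case 2, the same observations suffice on much coarser grids after a nonlocal filter. The obstruction therefore lies in the interpolation.

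**Remark 4.5.** The attractor of (1.2) contains the unstable manifold of $u$. In Theorem 4.2, nudging thus turns a one-point attractor into one of dimension at least $cG$. For large $G$, this exceeds the bound $O(G^{2/3}(1+\log G)^{1/3})$ that holds for (1.1) with any force [5].

**Remark 4.6.** The constants come from compactness arguments and are not explicit, so there is no conflict with the computations in [9, 10]. We do not estimate the size of the persistent error. We also do not treat hyperviscosity or nonsymmetric interpolants such as the Lagrange ones.

## 5. Proofs of Main Results

### 5.1. Rescaling and invariant sectors

In cell variables, $\mathcal L/S=\mathcal A+\mathcal K$, where

$$\mathcal Aw=\varepsilon\Delta w-NP_\sigma(U\,b^\perp\!\cdot\nabla w)-mP_\sigma Iw,\qquad\mathcal Kw=-P_\sigma\big(U'\,(b\cdot w)\,b^\perp\big), \tag{5.1}$$

$$\varepsilon=\frac{4\pi^2\nu}{Sh^2}\asymp\frac1{Gh^2},\qquad m=\frac\mu S\asymp\frac\mu{\nu G}.$$

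Here $U=\sin^3$, and $U,U'$ are evaluated at $b\cdot X/N$. The operator $\mathcal A$ generates a contraction semigroup, and $\|\mathcal K\|\le3|b|^2$.

The flow changes $k$ by multiples of $b/N$, and the interpolant changes it by elements of $\mathbb Z^2$. So for $\kappa\in N^{-1}\mathbb Z$, both $\mathcal A$ and $\mathcal K$ preserve the **sector** $H_\kappa$ of fields with wave vectors

$$k=(s,\ qs-\kappa-l),\qquad s\in N^{-1}\mathbb Z,\quad l\in\mathbb Z. \tag{5.2}$$

Note that $k\cdot b^\perp=\kappa+l$. Sectors are orthogonal if their labels differ modulo $1$.

For Theorem 4.2, use the variables $X=M(qx_1+x_2,\,-x_1+qx_2)$ and put $N=M|b|^2$. We again obtain (5.1), now with $U=\sin$, acting on the sum of the sectors with $\kappa\in M^{-1}\mathbb Z$.

We describe a field by its amplitudes, $w=\sum a(k)\,|k|^{-1}k^\perp e^{ik\cdot X}$. Then $P_\sigma I$ acts on each fiber as $\varrho_\eta\widetilde\Pi\varrho_\eta$, where

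$$\widetilde\Pi=\sum_{i=1}^2\frac{k_i}{|k|}\,\Pi(\theta)\,\frac{k_i}{|k|}\ge0 .$$

Put $\mathcal R=k_1\mathcal Q_n+k_2\mathcal Q_n$. By (3.2), on a regular fiber,

$$\widetilde\Pi a=0\iff\sum_k\frac{a(k)R(k)}{|k|(k_1k_2)^r}=0\quad\text{for all }R\in\mathcal R. \tag{5.3}$$

Call $\gamma\in C_c^\infty(\mathbb R^2)$ **admissible** if $\sum_k\gamma(k)R(k)=0$ on every fiber, for all $R\in\mathcal R$. In that case

$$\varphi=|k|(k_1k_2)^r\gamma\qquad\text{satisfies}\qquad\widetilde\Pi\varphi=0. \tag{5.4}$$

This holds on regular fibers by (5.3), and on the others by continuity of $\Pi(\theta)$.

### 5.2. A model on one line of wave vectors

Set

$$\kappa_*=2\lfloor\sqrt q\rfloor\,|b|^2/q .$$

Formula (5.2), with $\kappa=\kappa_*$ and $s\in\mathbb R$, makes $\widetilde\Pi$ a fiberwise operator on $L^2(\mathbb R\times\mathbb Z)$. Let $\Pi_0$ be its compression to the line $l=0$. Since $\widetilde\Pi\ge0$, the conditions $\Pi_0a=0$ and $\widetilde\Pi a=0$ agree for functions supported on that line. On the line, where $k=(s,qs-\kappa_*)$, define

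$$\mathcal Ma=-|k|^{-1}\partial_s(|k|a),\qquad\mathcal T=\{|k|(k_1k_2)^rD^{2r}\gamma_0:\ \gamma_0\in C_c^\infty(\mathbb R)\},$$

where $D\gamma_0(s)=\gamma_0(s+1)-\gamma_0(s)$. The operator $\mathcal M$ is the linearized Euler operator of Couette flow.

Polynomials in $\mathcal R$ have total degree at most $2r-1$. So $(D^{2r}\gamma_0)(k_1)$, multiplied by a cutoff in $k\cdot b^\perp$ near $\kappa_*$, is admissible. Hence every element of $\mathcal T$ has the form (5.4).

With infinite gain and no viscosity, the feedback becomes a constraint. The following proposition, proved in Appendix A, says that the constrained flow is unstable.

**Proposition 5.1.** *For all sufficiently large $q$, there are $\lambda$ with $\operatorname{Re}\lambda>0$ and $g_*\in L^2(\mathbb R)$ such that no $a\in L^2(\mathbb R)$ satisfies*

$$\Pi_0a=0,\qquad\langle a,(\lambda-\mathcal M)^*\varphi\rangle=\langle g_*,\varphi\rangle\quad\text{for all }\varphi\in\mathcal T. \tag{5.5}$$

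We choose $q_0(n)$ so that, for $q\ge q_0(n)$, this proposition and Lemma B.1 hold, and $2\lfloor\sqrt q\rfloor$ exceeds the constant $C_n$ in (3.3).

Write $\mathcal M=-\partial_s+\mathcal K_0$, where $\mathcal K_0$ is multiplication by $-\partial_s\log|k|\in L^2\cap L^\infty$. Fix an open rectangle $\Omega_0$, with compact closure in the right half-plane, containing $\lambda$ and $2\|\mathcal K_0\|$.

**Lemma 5.2.** *There is $\delta>0$ such that, if $0\le\varepsilon\le\delta$ and $1/\delta\le m<\infty$, then for some $z\in\Omega_0$ the operator*

$$z-\mathcal M+\varepsilon|k|^2+m\Pi_0,$$

*on its maximal domain in $L^2(\mathbb R)$, is not onto.*

*Proof.* The operator $\mathcal A_0=-\partial_s-\varepsilon|k|^2-m\Pi_0$ generates a contraction semigroup. Its domain is the maximal one, because $(1+\partial_s+\varepsilon|k|^2)a=0$ has no nonzero solution in $L^2$.

Let $(z-\mathcal A_0)a=g$ with $z\in\Omega_0$. Since $\Pi_0\ge0$ on each fiber, the periodic function $e(s)=\sum_j|a(s+j)|^2$ satisfies $e'\le2\sum_j|ga|(s+j)$. Thus

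$$\|a\|_{L^\infty}^2\le\|a\|^2+2\|a\|\|g\|\le C\|g\|^2.$$

A bounded map from $L^2$ to $L^\infty$, followed by multiplication by an $L^2$ function, is Hilbert–Schmidt. So $\|\mathcal K_0(z-\mathcal A_0)^{-1}\|_{HS}\le C$, uniformly in $\varepsilon$ and $m$.

Suppose the lemma fails along a sequence with $\varepsilon\to0$ and $m\to\infty$. By Lemma 2.2, the solutions of $(\lambda-\mathcal A_0-\mathcal K_0)a=g_*$ are bounded. The energy identity gives $m\langle\Pi_0a,a\rangle\le C$. Since $\Pi_0\mathcal T=0$, any weak limit satisfies (5.5), a contradiction. ∎

### 5.3. High frequencies

Let $\Theta_K$ be the Fourier projection onto $\{|k\cdot b^\perp|\le K,\ |k|\le K^2\}$. Its rank on a sector is at most $C_KN$. The next lemma explains the choice of the profile $\sin^3$, whose shear vanishes wherever its velocity does.

**Lemma 5.3.** *Let $\sigma,C_1,\varepsilon_1>0$ and $\eta\le\eta_1$. Assume either $U=\sin^3$ and $\varepsilon\le1$, or $U=\sin$ and $\varepsilon\ge\varepsilon_1$. There is $K$, independent of $N,\varepsilon,m,\eta$, such that*

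$$\|\mathcal K(1-\Theta_K)(z-\mathcal A)^{-1}\|\le\tfrac12\qquad\text{whenever }\operatorname{Re}z\ge\sigma,\ |z|\le C_1N .$$

*Proof.* Let $(z-\mathcal A)w=g$ with $\|g\|=1$. Then $\|w\|^2+\varepsilon\|\nabla w\|^2\le C$, which settles the second case.

In the first case, put $T=b^\perp\cdot\nabla$ and $F=mP_\sigma Iw$, so that

$$NP_\sigma(UTw)=g-F-zw+\varepsilon\Delta w. \tag{5.6}$$

The operator $T$ commutes with $U$ and $P_\sigma$. Applying $P_{K_0}$ to (5.6) and using Lemma 3.1, we get $\|F\|\le CN$, whatever the value of $m$.

Let $w_1$ be the part of $w$ with $|k\cdot b^\perp|>K$. Testing (5.6) with $T^{-1}P_\sigma(Uw_1)$ gives

$$N\|P_\sigma(Uw_1)\|^2\le CN/K.$$

Also $\nabla\cdot(Uw_1)=N^{-1}U'\,b\cdot w_1$, so $\|(1-P_\sigma)(Uw_1)\|\le C/K$. Since $|U'|\le3|U|^{2/3}$, Hölder's inequality yields

$$\|\mathcal Kw_1\|\le C\|Uw_1\|^{2/3}\|w_1\|^{1/3}\le CK^{-1/3}.$$

The remainder $w_2=(1-\Theta_K)w-w_1$ has wave vectors with $|b\cdot k^\perp|/|k|\le1/K$. Hence $\|\mathcal Kw_2\|\le C\|b\cdot w_2\|\le C/K$. Take $K$ large. ∎

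### 5.4. From the model to the torus

Assume one of the two alternatives of Lemma 5.3. Fix a compact interval $\mathcal Y\subset(\pi/2,\pi)$ of positive length. On it, $U>0$ and $U'<0$. Put $\tau(y)=\kappa_*|U'(y)|$. Fix an open rectangle $\Omega$, with compact closure in the right half-plane, that contains $6|b|^2$ and $\tau(y)\Omega_0$ for all $y\in\mathcal Y$.

To a sector with $|\kappa-\kappa_*|\le1/4$ and a point $y\in\mathcal Y\cap2\pi N^{-1}\mathbb Z$, associate the frequency

$$\omega=-\kappa NU(y).$$

For large $N$, each sector has $\asymp N$ such frequencies. They are $O(N)$ and are separated by a fixed distance. Choose $K$ so that Lemma 5.3 applies on all the rectangles $\Omega+i\omega$.

On $H_\kappa$, Plancherel's theorem gives

$$\int_{\mathbb R}\|\Theta_K(1+i\xi-\mathcal A)^{-1}\|_{HS}^2\,d\xi=2\pi\int_0^\infty e^{-2t}\|\Theta_Ke^{t\mathcal A}\|_{HS}^2\,dt\le CN .$$

By the resolvent identity, the quantity

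$$\sup_{z\in\Omega}\|\Theta_K(z+i\omega-\mathcal A)^{-1}\|_{HS}^2 \tag{5.7}$$

is at most a constant times the part of this integral over $|\xi-\omega|\le1$. Its sum over $y$ is therefore at most $CN$. So, in each sector, (5.7) is below a fixed constant for at least half of the points $y$. We call these pairs $(\kappa,y)$ **good**.

**Proposition 5.4.** *Consider a sequence of parameters and good pairs with*

$$N\to\infty,\quad\eta\to0,\quad\kappa\to\kappa_*,\quad y\to y_*,\quad\varepsilon\to\varepsilon_*,\quad m\to m_* .$$

*Write $\tau=\tau(y_*)$, and assume one of the following:*

*(i) $\varepsilon_*\le\delta\tau$ and $\tau/\delta\le m_*<\infty$;*

*(ii) $\varepsilon_*=0$ and $m_*=\infty$.*

*Then, for all but finitely many terms, $\mathcal A+\mathcal K$ has an eigenvalue on $H_\kappa$ in $\Omega+i\omega$.*

*Proof.* Suppose that along a subsequence there is no such eigenvalue. Apply Lemma 2.2 to $\mathcal A-i\omega$, with $\mathcal K_1=\mathcal K\Theta_K$. It shows that $(z+i\omega-\mathcal A-\mathcal K)^{-1}$ is uniformly bounded on $H_\kappa$, for each fixed $z\in\Omega$.

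*Step 1: weak limits.* Translate $X$ by the grid vector $(Ny,0)$, so that the profile becomes $U(y+b\cdot X/N)$. Regard amplitudes as step functions of $s$, and hence as elements of $L^2(\mathbb R\times\mathbb Z)$.

Take $z\in\Omega$ and $g\in L^2(\mathbb R)$, placed on the line $l=0$. Choose step functions $g_N\to g$, and let $a_N$ solve $(z+i\omega-\mathcal A-\mathcal K)a_N=g_N$. Along a subsequence, $a_N\rightharpoonup a$. The equation reads

$$\big(z+ilNU(y)-\mathcal G_N+m\varrho_\eta\widetilde\Pi\varrho_\eta\big)a_N=g_N, \tag{5.8}$$

where

$$\mathcal G_N=-i(\kappa+l)P_\sigma N\big[U(y+b\cdot X/N)-U(y)\big]+\mathcal K+\varepsilon\Delta .$$

Multiplication by $e^{ijb\cdot X/N}$ shifts $s$ by $j/N$. Since $U$ is a trigonometric polynomial, $N[U(y+b\cdot X/N)-U(y)]$ is a difference quotient in $s$. On smooth compactly supported Fourier data it converges to $iU'(y_*)\partial_s$. The unit vector $e=k^\perp/|k|$ satisfies

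$$e\cdot\partial_se=0,\qquad(b\cdot e)(b^\perp\cdot e)=-(\kappa+l)\,\partial_s\log|k| .$$

Let $\varphi\in|k|C_c^\infty(\mathbb R^2)$, sampled at the points (5.2). It follows that $\mathcal G_N^*\varphi$ is bounded, and that on the line $l=0$,

$$\mathcal G_N^*\varphi\to(\tau\mathcal M-\varepsilon_*|k|^2)^*\varphi\quad\text{strongly}. \tag{5.9}$$

Both statements remain true with $\varphi/\varrho_\eta$ on the left. Continuity of $\Pi(\theta)$ and dominated convergence also give $\varrho_\eta\widetilde\Pi\varrho_\eta\varphi\to\widetilde\Pi\varphi$ strongly.

*Step 2: case (i).* Test (5.8) with $\varphi$ and divide by $N$. In the limit, $la=0$, so $a$ lives on the line $l=0$. Testing on that line and using (5.9) gives

$$(z-\tau\mathcal M+\varepsilon_*|k|^2+m_*\Pi_0)a=g .$$

Since $g$ and $z\in\tau\Omega_0$ are arbitrary, this contradicts Lemma 5.2.

*Step 3: case (ii).* Take $z=\tau\lambda$ and $g=\tau g_*$. The energy identity gives $\langle\varrho_\eta\widetilde\Pi\varrho_\eta a_N,a_N\rangle\le C/m$, so $\widetilde\Pi a=0$.

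If $\varphi$ has the form (5.4), testing (5.8) with $\varphi/\varrho_\eta$ removes the feedback term exactly. For $\varphi\in\mathcal T$, this gives the second condition of (5.5) for the restriction of $a$ to $l=0$. It remains to prove that $a$ vanishes off this line.

For a general admissible $\gamma$, division by $N$ gives

$$\langle R,\gamma\rangle=0,\qquad\text{where }R=l\,|k|(k_1k_2)^ra .$$

Admissibility is preserved under multiplication by smooth $\mathbb Z^2$-periodic functions. So this identity holds on almost every fiber separately.

A polynomial in $\mathcal R\subset\mathcal Q_r$ is determined by its values on any $(r+1)\times(r+1)$ block of a fiber. For $j\ge r$, the sequences on $\theta+\{-j,\dots,j\}^2$ that annihilate $\mathcal R$ therefore form a smooth vector bundle over $\theta$. Its local sections, after a cutoff in $\theta$, are admissible functions. Countably many of them span, on each fiber, all finitely supported sequences annihilating $\mathcal R$. We conclude that, on almost every fiber, $R$ is the restriction of a polynomial in $\mathcal R$.

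Fix such a fiber, which we may assume regular. The polynomial $R$ vanishes at infinitely many points of the line $l=0$. So it is divisible by $l=qk_1-k_2-\kappa_*$, and the quotient lies in $\mathcal Q_n$. By (3.2), there is $Z\in\operatorname{ran}\Pi(\theta)$ with $a=Z/|k|$ for $l\ne0$.

Using $\overline R$ in (5.3) gives $\sum_kl\,|Z|^2/|k|^2=0$. Hence, by (3.3),

$$\kappa_*\big\|Z/|k|\big\|^2=\sum_k(k\cdot b^\perp)\frac{|Z|^2}{|k|^2}\le|b|\,\|Z\|\,\big\|Z/|k|\big\|\le C_n|b|\,\big\|Z/|k|\big\|^2 .$$

Our choice of $q_0$ ensures $\kappa_*>C_n|b|$, so $Z=0$. Thus $a$ lives on $l=0$ and satisfies (5.5), contradicting Proposition 5.1. ∎

### 5.5. Instability: Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* We first treat small gains. We claim that there is $m_0>0$ such that $\mathcal L$ has an unstable eigenvalue whenever $m\le m_0$ and $\nu/S\le m_0$.

In the original variables, $\mathcal L/S$ has the form (5.1) with $N=1$, viscosity $\nu/S$ and interpolant $I_h$. The proof of Lemma 5.3 applies, because for $m\le1$ the bound $\|F\|\le C$ is immediate. Moreover, $\Theta_K$ now has fixed finite rank on $H$.

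Lemma B.1 provides a smooth eigenfunction $w_0$ of the operator with $\nu/S=m=0$, with an eigenvalue $\lambda_0$ of positive real part. If the claim were false, Lemma 2.2 would bound $(\lambda_0-\mathcal L/S)^{-1}$ along a sequence with $m\to0$ and $\nu/S\to0$. This is impossible, because $(\lambda_0-\mathcal L/S)w_0\to0$. The claim follows. Decrease $m_0$, if necessary, so that $\mu\ge\nu G$ implies $m\ge m_0$.

Now let $m\ge m_0$. Since $U'(\pi/2)=0$, we can choose $\mathcal Y$ so close to $\pi/2$ that $\tau\le\delta m_0$ on $\mathcal Y$. There is then $\delta'\in(0,1/4)$ such that every good pair gives an eigenvalue in $\Omega+i\omega$, provided

$$m\ge m_0,\qquad\max\{N^{-1},\,\varepsilon,\,\eta,\,|\kappa-\kappa_*|\}\le\delta' .$$

Otherwise a sequence of counterexamples would have a subsequence with $m\to m_*\in[m_0,\infty]$ and $y\to y_*$, contrary to Proposition 5.4.

In each sector, the rectangles $\Omega+i\omega$ have bounded overlap. So each of at least $cN$ orthogonal sectors contributes at least $cN$ eigenvalues of $\mathcal L$ with real part at least $cS$. All the smallness conditions above hold if $C_*$ is large and $h_0,\eta_0$ are small. Lemma 2.1 completes the proof. ∎

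*Proof of Theorem 4.2.* Fix any $\mathcal Y$. For $C_*$ large, the hypotheses give $\varepsilon\le\delta\min_{\mathcal Y}\tau$ and $m\ge\delta^{-1}\max_{\mathcal Y}\tau$. They also confine $\varepsilon$ and $m$ to compact subsets of $(0,\infty)$. So the second alternative of Lemma 5.3 and case (i) of Proposition 5.4 apply.

As above, there is $\delta'\in(0,1/4)$ such that every good pair gives an eigenvalue when $N^{-1}$, $\eta$ and $|\kappa-\kappa_*|$ are at most $\delta'$. For large $N$, at least $cN$ values $\kappa\in M^{-1}\mathbb Z$ qualify. We obtain $cN^2\asymp G$ eigenvalues with real part at least $cS$, and Lemma 2.1 applies. ∎

### 5.6. Synchronization: Proof of Proposition 4.3

In case 1, we have $\langle I_hw,w\rangle=\|\Pi_h(\rho_{\eta h}*w)\|^2$, and so $\|w\|^2\le2\langle I_hw,w\rangle+Ch^2\|\nabla w\|^2$. Insert this on the right of

$$\tfrac12\tfrac d{dt}\|w\|^2+\nu\|\nabla w\|^2+\mu\langle I_hw,w\rangle\le CS\|w\|^2 .$$

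Under the stated conditions both resulting terms are absorbed, and Poincaré's inequality gives exponential decay.

In case 2, let $\xi=\operatorname{curl}w$, which belongs to $L^2$ for $t>0$. The wave vectors of $u$ have length at most $3|b|$. For $K\ge6|b|$, splitting $w$ at frequency $K/2$ gives

$$|\langle w\cdot\nabla\operatorname{curl}u,\xi\rangle|\le CS\big(\|P_K\xi\|^2+K^{-1}\|\xi\|^2\big).$$

Since $1-\Pi_h$ is an orthogonal projection,

$$|\langle(1-\Pi_h)w,\Delta P_Kw\rangle|\le\|(1-\Pi_h)w\|\,\|(1-\Pi_h)\Delta P_Kw\|\le C(hK)^{n+2}\|\xi\|\|P_K\xi\| .$$

Take $\mu$ to be a large multiple of $S$. The enstrophy balance then gives

$$\tfrac12\tfrac d{dt}\|\xi\|^2+\nu\|\nabla\xi\|^2+\tfrac\mu2\|P_K\xi\|^2\le CS\big(K^{-1}+(hK)^{2n+4}\big)\|\xi\|^2 .$$

Take $K$ to be a large multiple of $G^{1/3}$. For large $G$, the two dissipative terms sum to at least $\nu K^2\|\xi\|^2$. The right side is at most half of this if $(hK)^{2n+4}\le cG^{-1/3}$, which is the stated condition on $h$. ∎

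## Appendix A. The constrained Couette flow

In the appendices, $c$ denotes a complex wave speed. Put

$$\beta=2\pi\lfloor\sqrt q\rfloor,\qquad\alpha=\beta/q,\qquad\beta'=-\beta/q^2,$$

$$\mathcal D=\alpha^2-\partial_y^2,\qquad\mathcal E=(\partial_y-i\beta)^r(\partial_y-i\beta')^r,\qquad E=\ker\mathcal E=e^{i\beta y}\mathcal P_n+e^{i\beta'y}\mathcal P_n .$$

As $q\to\infty$, we have $\beta\to\infty$ and $\alpha,\beta'\to0$. Let $J_j=(2j-1,2j+1)$. We write $\chi\perp E$ if $\chi$ is orthogonal to $E$ on each interval $J_j$ in its domain. For large $q$, Poincaré's inequality applied to $e^{-i\beta'y}\chi$ gives

$$\|\chi\|_{L^2(J_j)}\le\|\chi'\|_{L^2(J_j)}\qquad\text{if }\chi\perp E. \tag{A.1}$$

**Lemma A.1.** *For all sufficiently large $q$, there are $c$ with $\operatorname{Im}c<0$ and a nonzero $\chi\in H^2_{loc}(\mathbb R)$ with the following properties: $\chi$ and $\chi'$ decay exponentially, $\chi\perp E$, and $\mathcal D((y-c)\chi)$ belongs to $E$ on each $J_j$.*

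*Proof.* It suffices to show that every sequence $q\to\infty$ has a subsequence along which the conclusion holds. Let $c$ range over

$$\mathcal O=\{|\operatorname{Re}c|<\tfrac12,\ -\tfrac32<\operatorname{Im}c<\tfrac12\}.$$

*Step 1: the exterior problems.* Let $V$ be the Hilbert space of functions $\chi\perp E$ on $(1,\infty)$, with $\|\chi\|_V^2=\int y|\chi'|^2<\infty$. Define

$$\mathfrak b(\chi,\vartheta)=\int_1^\infty(y-c)\big(\chi'\overline{\vartheta'}+\alpha^2\chi\overline\vartheta\big)+\chi\overline{\vartheta'}\,dy .$$

By (A.1), this form is bounded. Since $\operatorname{Re}\int\chi\overline{\chi'}=-\frac12|\chi(1)|^2$, it is coercive on $V_0=\{\chi\in V:\chi(1)=0\}$. Both bounds are uniform in $q$ and $c$.

There is $\vartheta_0\in V$, supported in $[1,3)$, with $\vartheta_0(1)=1$ and norm bounded in $q$. To construct it, start with a fixed smooth function with this support and boundary value. Its moments against $e^{i\beta'y}\mathcal P_n$ are $O(1)$, and those against $e^{i\beta y}\mathcal P_n$ are $O(1/\beta)$. Cancel them by subtracting a fixed nonnegative bump in $J_1$ times $e^{i\beta'y}p_1+e^{i\beta y}p_2$, with $p_1,p_2\in\mathcal P_n$. The Gram matrix has fixed positive diagonal blocks and off-diagonal blocks $O(1/\beta)$. So $p_1=O(1)$ and $p_2=O(1/\beta)$, as required.

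The Lax–Milgram lemma gives a unique $\chi_+\in\vartheta_0+V_0$ with $\mathfrak b(\chi_+,V_0)=0$, and it is holomorphic in $c$. Put $\phi_+=(y-c)\chi_+$. The distribution $\mathcal D\phi_+$ annihilates all test functions $\vartheta\perp E$. Hence it is a function that belongs to $E$ on each $J_j$. Integration by parts gives

$$\Lambda_+(c):=-\phi_+'(1)=\mathfrak b(\chi_+,\vartheta_0)=\mathfrak b(\chi_+,\chi_+).$$

The same construction on $(-\infty,-1)$, where the negative of the form is coercive, gives $\chi_-$ with $\chi_-(-1)=1$. There we set $\Lambda_-(c):=\phi_-'(-1)=\mathfrak b(\chi_-,\chi_-)$.

The functions $\Lambda_\pm$ are holomorphic and uniformly bounded. Taking real parts at $c=0$, and imaginary parts at $c=-i$ with the help of (A.1), we find

$$\operatorname{Re}\big(\Lambda_+(0)-\Lambda_-(0)\big)\ge-1,\qquad\operatorname{Im}\Lambda_\pm(-i)\ge0. \tag{A.2}$$

Pass to a subsequence along which $\Lambda_\pm$ converge locally uniformly.

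For fixed $q$ and $c$, the exterior solutions decay exponentially. Indeed, let $e_j=\int_{2j-1}^\infty y|\chi_+'|^2$. On $J_j$, the function $\phi_+$ lies in the finite-dimensional, translation-invariant space $\ker(\mathcal E\mathcal D)$. With (A.1), this gives

$$|\phi_+'\chi_+|+|\chi_+|^2\le C(e_j-e_{j+1})\qquad\text{at }y=2j-1.$$

Integrate $\int_{2j-1}^\infty(\mathcal D\phi_+)\overline{\chi_+}=0$ by parts and take real parts. We get $e_j\le C(e_j-e_{j+1})$, so $e_j$ decays geometrically. The same argument applies to $\chi_-$.

*Step 2: a finite-dimensional system.* On $J_0$ we seek $\chi=\phi/(y-c)$, where

$$\phi=A+\beta^{-1}e^{i\beta y}B,\qquad A\in\ker\big((\partial_y-i\beta')^r\mathcal D\big),\quad B\in\mathcal P_n .$$

Then $\mathcal D\phi\in E$, and $\phi\neq0$ unless $A=B=0$. There are $2n+4$ unknowns. Parametrize $A$ by its Cauchy data at $0$. As $q\to\infty$, the corresponding basis converges to a basis of $\mathcal P_{n+2}$, locally uniformly in $\mathbb C$.

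For $\operatorname{Im}c<0$, impose the $2n+4$ conditions

$$\int_{-1}^1\chi e^{-i\beta'y}p=0,\qquad\beta\int_{-1}^1\chi e^{-i\beta y}p=0\quad(p\in\mathcal P_n),\qquad\pm\phi'(\pm1)+\Lambda_\pm\chi(\pm1)=0. \tag{A.3}$$

Given a nonzero solution, extend $\chi$ by $\chi(\pm1)\chi_\pm$. The last two conditions make $(y-c)\chi$ continuously differentiable, so the extension has all the required properties.

Let $\Gamma_\pm$ be the polygonal path through $-1$, $-1\pm2i$, $1\pm2i$, $1$, in this order. Deform all the integrals in (A.3) to $\Gamma_+$, except the one containing $e^{-i\beta y}A$, which we deform to $\Gamma_-$. Write $[F]=F(1)-F(-1)$. Since $e^{i\beta}=1$, the residue theorem and one integration by parts give

$$\beta\int_{-1}^1\frac{e^{-i\beta y}Ap}{y-c}=-2\pi i\,tA(c)p(c)+i\Big[\frac{Ap}{y-c}\Big]+O(\beta^{-1}),\qquad t=\beta e^{-i\beta c}.$$

The remainder is holomorphic and uniformly $O(\beta^{-1})$ on all of $\mathcal O$. The parameter $t$ enters the system through a matrix of rank one. So the determinant of (A.3) has the form

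$$d_{0,q}(c)+\beta e^{-i\beta c}\,d_{1,q}(c), \tag{A.4}$$

where the holomorphic functions $d_{j,q}$ converge locally uniformly on $\mathcal O$ to limits $d_j$.

The function $d_0+td_1$ is the determinant of the following system for $A\in\mathcal P_{n+2}$ and $B\in\mathcal P_n$, with $p$ ranging over $\mathcal P_n$:

$$\int_{\Gamma_+}\frac{Ap}{y-c}=0, \tag{A.5}$$

$$\int_{\Gamma_+}\frac{Bp}{y-c}+i\Big[\frac{Ap}{y-c}\Big]=2\pi i\,tA(c)p(c), \tag{A.6}$$

$$\pm(A'+iB)(\pm1)+\Lambda_\pm\frac{A(\pm1)}{\pm1-c}=0. \tag{A.7}$$

Here $\Lambda_\pm$ now denote the limits, which still satisfy (A.2).

*Step 3: $d_0(-i)\ne0$.* Take $t=0$ and $c=-i$, so that the contour can be returned to $J_0$. Put $\chi_A=A/(y+i)$ and $\chi_B=B/(y+i)$. Choosing $p=\overline{A''}$ in (A.5) and $p=\overline B$ in (A.6) gives

$$\int A'\overline{\chi_A'}=[A'\overline{\chi_A}],\qquad\int B\overline{\chi_B}=i[B\overline{\chi_A}].$$

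Add these identities and use (A.7):

$$\int(y+i)\big(|\chi_A'|^2+|\chi_B|^2\big)+\int\chi_A\overline{\chi_A'}+\sum_\pm\Lambda_\pm|\chi_A(\pm1)|^2=0 .$$

By (A.5), $\chi_A$ has mean zero, so $\|\chi_A\|\le\frac2\pi\|\chi_A'\|$. Taking imaginary parts and using (A.2), we get $A=B=0$.

*Step 4: $d_1(0)\ne0$.* Replace $tA(c)$ in (A.6) by a new unknown $\zeta$, and add the equation $A(c)=0$. Up to sign, $d_1$ is the determinant of this bordered system. We show that it has only the zero solution at $c=0$.

Let $L_j$ be the Legendre polynomials, normalized by $L_j(1)=1$. By (A.5), the polynomial $A/y\in\mathcal P_{n+1}$ is orthogonal to $\mathcal P_n$. So $A=x_0\,yL_{n+1}$ for some $x_0\in\mathbb C$. Write $B=B_0+x_1L_n$ with $B_0\in\mathcal P_{n-1}$, where $\mathcal P_{-1}=\{0\}$.

Choosing $p=y\overline{B_0}$ in (A.6) gives $i[\overline AB_0]=\int|B_0|^2$. Also $[\overline AL_n]=0$, because $yL_{n+1}L_n$ is even. Multiply (A.7) by $\overline{A(\pm1)}$ and add the two equations:

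$$\big(2+2L_{n+1}'(1)+\Lambda_+(0)-\Lambda_-(0)\big)|x_0|^2+\int|B_0|^2=0 .$$

Since $L_{n+1}'(1)>0$, (A.2) forces $x_0=0$ and $B_0=0$. Then (A.7) gives $x_1=0$, and (A.6) gives $\zeta=0$.

*Step 5: a zero below the real axis.* Neither $d_0$ nor $d_1$ vanishes identically. Choose a real $c_0\in\mathcal O$ at which both are nonzero. Pass to a subsequence along which $e^{-i\beta c_0}$ converges to some $t_0$, necessarily of modulus one. Substitute

$$c=c_0+\beta^{-1}(z-i\log\beta).$$

Then (A.4) converges, locally uniformly in $z\in\mathbb C$, to $d_0(c_0)+t_0e^{-iz}d_1(c_0)$. This nonconstant function has zeros. By Hurwitz's theorem, for large $q$ the determinant (A.4) has a zero with

$$\operatorname{Im}c=-\beta^{-1}(\log\beta+O(1))<0.\qquad∎$$

*Proof of Proposition 5.1.* Put $s_0=q\kappa_*/|b|^2=\beta/\pi$. To a function $\hat\psi(s)$ associate

$$\psi(y)=\int_{\mathbb R}\hat\psi(s)\,e^{i\pi(s-s_0)(1-y)}\,ds .$$

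Let $c$ and $\chi$ be given by Lemma A.1, and define $\lambda$ by $\overline\lambda=i\pi(c-1)$. Then $\operatorname{Re}\lambda=-\pi\operatorname{Im}c>0$. Up to nonzero constant factors, the transform gives the correspondences

$$|k|^2\leftrightarrow\mathcal D,\qquad(k_1k_2)^r\leftrightarrow\mathcal E,\qquad D\leftrightarrow1+e^{i\pi y},\qquad\overline\lambda-\partial_s\leftrightarrow y-c .$$

Set $g_*=|k|\hat\chi\ne0$. Suppose that $a=|k|\hat\psi$ satisfies (5.5), so that $\psi\in H^1(\mathbb R)$.

First, $\psi\perp E$. Indeed, the transform of $1_{J_j}e$, for $e\in E$, is a combination of $k_1^{-1},\dots,k_1^{-r}$ and $k_2^{-1},\dots,k_2^{-r}$ with coefficients that are $1$-periodic in $s$. The restrictions of $\mathcal R$ to the line are all the polynomials in $s$ of degree at most $2r-1$. So each of these negative powers has the form $R/(k_1k_2)^r$ there, with $R\in\mathcal R$. The claim follows from (5.3) and Plancherel's theorem.

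Next, we may use $\varphi=g_*$ in (5.5). On each $J_j$, solve $\mathcal E\Xi=\chi$ with zero Cauchy data at the left endpoint. Since $\mathcal E$ is formally self-adjoint and $\chi\perp E$, the Cauchy data also vanish at the right endpoint. Thus $\Xi\in H^{2r+1}(\mathbb R)$ decays exponentially, and its derivatives of order less than $2r$ vanish at the odd integers.

Cut $\Xi$ off, mollify it, and correct finitely many jets. This approximates $\Xi$, in $H^{2r+1}$ with weight $1+|y|$, by functions $(1+e^{i\pi y})^{2r}\gamma_1$ with $\gamma_1\in C_c^\infty$. Each $\gamma_1$ is in turn a limit, in the Schwartz topology, of functions with transforms in $C_c^\infty$. Applying $\mathcal E$, we obtain $\varphi_j\in\mathcal T$ such that, in $L^2$,

$$\varphi_j\to g_*,\qquad(\lambda-\mathcal M)^*\varphi_j\to|k|(\overline\lambda-\partial_s)\hat\chi .$$

Passing to the limit in (5.5) gives

$$\|g_*\|^2=\text{const}\cdot\int_{\mathbb R}\psi\,\overline{\mathcal D((y-c)\chi)}\,dy=0,$$

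because $\psi\perp E$. This is a contradiction. ∎

## Appendix B. Long-wave instability

Long-wave instability of periodic shear flows is classical [3, 12]. We include a proof for the oblique geometry used here.

**Lemma B.1.** *For all sufficiently large $q$, the Euler equations linearized at $\sin^3(b\cdot x)\,b^\perp$ have a smooth eigenfunction in $H$ whose eigenvalue has positive real part.*

*Proof.* Put $U=\sin^3$, $y=b\cdot x$ and $\alpha_1=q/|b|^2$. Since $(1,0)=(b+qb^\perp)/|b|^2$, the stream function $e^{i\alpha_1b^\perp\cdot x}\phi(y)$ is periodic on $\mathbb T^2$ provided

$$\phi(y+2\pi)=e^{2\pi i/|b|^2}\phi(y).$$

It gives the eigenvalue $-iqc$ if $(U-c)(\phi''-\alpha_1^2\phi)=U''\phi$. For $\operatorname{Im}c>0$, the substitution $\phi=(U-c)\xi_1$ turns this equation into

$$\xi_1'=\alpha_1(U-c)^{-2}\xi_2,\qquad\xi_2'=\alpha_1(U-c)^2\xi_1 .$$

The monodromy matrix has determinant one. By Picard iteration, its trace is

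$$2+\alpha_1^2\int_0^{2\pi}(U-c)^2\,dy\int_0^{2\pi}(U-c)^{-2}\,dy+O(\alpha_1^4),$$

locally uniformly in $c$. We need this trace to equal $2\cos(2\pi/|b|^2)=2+O(\alpha_1^4)$.

The product of the two integrals is not identically zero, since it tends to $4\pi^2$ as $c\to\infty$. It vanishes at $c=i\big(\frac1{2\pi}\int_0^{2\pi}U^2\big)^{1/2}$, because $U$ has mean zero. Hurwitz's theorem therefore gives a solution with $\operatorname{Im}c>0$ for all large $q$. ∎

## References

1. A. Azouani, E. Olson and E. S. Titi, *Continuous data assimilation using general interpolant observables*, J. Nonlinear Sci. 24 (2014), 277–304.
2. C. Bardos and L. Tartar, *Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines*, Arch. Rational Mech. Anal. 50 (1973), 10–25.
3. L. Belenkaya, S. Friedlander and V. Yudovich, *The unstable spectrum of oscillating shear flows*, SIAM J. Appl. Math. 59 (1999), 1701–1715.
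4. A. Biswas, K. R. Brown and V. R. Martinez, *Mesh-free interpolant observables for continuous data assimilation*, Ann. Appl. Math. (2022); arXiv:2108.05309.
5. P. Constantin, C. Foias and R. Temam, *On the dimension of the attractors in two-dimensional turbulence*, Physica D 30 (1988), 284–296.
6. A. Diegel, X. Li and L. G. Rebholz, *Analysis of continuous data assimilation with large (or even infinite) nudging parameters*, arXiv:2408.00396.
7. N. Dunford and J. T. Schwartz, *Linear Operators, Part II*, Interscience, 1963.
8. B. García-Archilla, J. Novo and E. S. Titi, *Uniform in time error estimates for a finite element method applied to a downscaling data assimilation algorithm for the Navier–Stokes equations*, SIAM J. Numer. Anal. 58 (2020), 410–429.
9. M. Gesho, E. Olson and E. S. Titi, *A computational study of a data assimilation algorithm for the two-dimensional Navier–Stokes equations*, Commun. Comput. Phys. 19 (2016), 1094–1110.
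10. M. S. Jolly and A. Pakzad, *Data assimilation with higher order finite element interpolants*, arXiv:2108.03631.
11. C. Marchioro, *An example of absence of turbulence for any Reynolds number*, Comm. Math. Phys. 105 (1986), 99–106.
12. L. D. Meshalkin and Ya. G. Sinai, *Investigation of the stability of a stationary solution of a system of equations for the plane movement of an incompressible viscous liquid*, J. Appl. Math. Mech. 25 (1961), 1700–1705.
13. W. McF. Orr, *The stability or instability of the steady motions of a perfect liquid and of a viscous liquid. Part I*, Proc. Roy. Irish Acad. A 27 (1907), 9–68.
14. Y. Shen, J. M. Stone and T. A. Gardiner, *Three-dimensional compressible hydrodynamic simulations of vortices in disks*, Astrophys. J. 653 (2006), 513–524.
15. L. N. Trefethen, A. E. Trefethen, S. C. Reddy and T. A. Driscoll, *Hydrodynamic stability without eigenvalues*, Science 261 (1993), 578–584.
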